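# Equilibrium of Several Bettors in a Pari-Mutuel Pool

Claude

*Autonomous unpublished manuscript*

**Summary:** The Isaacs–Thrall maximization problem is solved for any number of risk-neutral bettors with differing probabilities and no budget limits. The public has a positive stake on every outcome, and the payout $H(t)$ on a pool of size $t$ is any positive, concave, differentiable function that is not identically $t$ near zero. There is at most one pure equilibrium. It exists exactly when $\lim H(t)/t$ is below a critical rate determined by the probabilities alone. For $m\ge2$ bettors this rate is at least $4/(m+2)$, and no better bound in terms of $m$ alone holds.

## Introduction.

Suppose that the public has staked $s_j>0$ on each of $n$ outcomes. Each of $m$ bettors adds stakes $x_{ij}\ge0$, and bettor $i$ holds probabilities $p_{ij}\ge0$, $\sum_jp_{ij}=1$. His expected profit is

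$$F_i(x)=H(T)\sum_j\frac{p_{ij}x_{ij}}{X_j}-\sum_jx_{ij},\qquad X_j=s_j+\sum_ix_{ij},\quad T=\sum_jX_j. \tag{1}$$

An *equilibrium* is an array $x$ in which each row $x_i$ maximizes $F_i$ when the other rows are held fixed. We assume that $H$ is positive, concave and differentiable on $(0,\infty)$, except in the last two examples of section 8. We call $H$ *regular* if there is no interval $(0,\varepsilon]$ on which $H(t)\equiv t$.

Theorem 3 of Thrall [1] solves the case $m=1$, $H(t)=Qt$, $0<Q\le1$; the case $Q<1$ is due to Isaacs [2]. Our main result, also numbered Theorem 3, covers all $m$, all probabilities and all regular $H$. It says that an equilibrium exists if and only if $\lim H(t)/t<Q^*$, where $Q^*$ depends only on $(p_{ij})$, and that the equilibrium is unique. With one or two bettors $Q^*=1$. With three or more, disagreement can make $Q^*<1$, so that equilibrium fails even though the track keeps a share of every bet.

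The one-bettor problem was studied further by Levin and by Kallberg and Ziemba [3]. For several bettors, Weber [4] gave sufficient conditions for existence when each total stake is prescribed, and equilibrium models have been used to explain biases in the odds [5]. The closest uniqueness theorems known to us are the following.

- Bayraktar and Munk [6] give necessary and sufficient conditions for a unique equilibrium with two outcomes, one large bettor and a continuum of small ones, all with budgets.
- Sonin, Gaitsgori and Malinovsky [7] prove uniqueness for any $m$ and $n$ with prescribed total stakes and *common* coefficients $p_{ij}=p_j$.

With prescribed totals and differing coefficients an equilibrium exists [8], but it need not be unique, at least when $s=0$ [9]. These are different constraints from ours, and we do not claim to contain those theorems. We know of no earlier uniqueness theorem or exact existence criterion for (1) with several large bettors who disagree and choose their own totals.

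Some of the tools are borrowed. The shares in section 1 come from the theory of contests [10]. The scaling argument of section 2 follows Yates [11]. Deciding existence by a non-linear spectral radius, and the min–max formula for that radius, are known devices [12]. All that we need of these is proved below.

Section 1 reduces the problem to $m$ equations, and section 2 proves uniqueness. Affine $H$ is treated in section 3 and general $H$ in section 4. Section 5 bounds the critical rate, and section 6 gives an iteration. Budgets and risk aversion are taken up in section 7, and examples in section 8.

---

[1] Thrall, R. M., "Some Results in Non-Linear Programming," RAND RM-909, 1952.

[2] Isaacs, R., "Optimal Horse Race Bets," *Amer. Math. Monthly* 60, 1953.

[3] Levin, N., "Optimal Bets in Pari-Mutuel Systems"; Kallberg, J. G., and Ziemba, W. T., "Concavity Properties of Racetrack Betting Models"; both in *Efficiency of Racetrack Betting Markets*, 1994.

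[4] Weber, R. J., "Noncooperative Games," *Proc. Sympos. Appl. Math.* 24, 1981.

[5] Chadha, S., and Quandt, R. E., "Betting Bias and Market Equilibrium in Racetrack Betting," *Appl. Financial Econ.* 6, 1996; Ottaviani, M., and Sørensen, P. N., "The Timing of Parimutuel Bets," working paper, 2006.

[6] Bayraktar, E., and Munk, A., "High-Roller Impact: A Large Generalized Game Model of Parimutuel Wagering," arXiv:1605.03653.

[7] Sonin, I. M., Gaitsgori, G., and Malinovsky, Y., "The Game of Marginal Utilities," arXiv:2608.10373.

[8] Brânzei, S., Forero, C., Larson, K., and Miltersen, P. B., "Equilibria of Chinese Auctions," arXiv:1208.0296.

[9] Feldman, M., Lai, K., and Zhang, L., "A Price-Anticipating Resource Allocation Mechanism for Distributed Shared Clusters," *ACM Conf. on Electronic Commerce*, 2005.

[10] Cornes, R., and Hartley, R., "Asymmetric Contests with General Technologies," *Econ. Theory* 26, 2005.

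[11] Yates, R. D., "A Framework for Uplink Power Control in Cellular Radio Systems," *IEEE J. Sel. Areas Commun.* 13, 1995.

[12] Cavalcante, R. L. G., Liao, Q., and Stańczak, S., arXiv:1903.09793; Nussbaum, R. D., "Convexity and Log Convexity for the Spectral Radius," *Linear Algebra Appl.* 73, 1986. For geometric convergence of related iterations see Piotrowski, T., and Cavalcante, R. L. G., arXiv:2110.11055.

## §1. A Fixed Point Problem.

Vector inequalities are componentwise, and a scalar added to a vector is added to each component. We write $a_+=\max(a,0)$, $\|y\|=\max_i|y_i|$ and $s_0=\sum s_j$.

The tangent to $H$ at $t$ has slope and intercept

$$Q(t)=H'(t),\qquad J(t)=H(t)-tH'(t). \tag{2}$$

Since $H$ is positive and concave, $Q(t)$ is continuous, non-negative and non-increasing. The tangent lies above $H$, so $J(t)\ge0$, and hence $H(t)/t$ is non-increasing. Moreover

$$h:=\lim_{t\to\infty}H(t)/t=\lim_{t\to\infty}Q(t),\qquad J(t)/t\to0. \tag{3}$$

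If $(J(t),Q(t))=(0,1)$, then $\tau\le H(\tau)\le\tau$ for $\tau\le t$. Thus a regular $H$ never has this tangent.

For $X>0$, $\sigma\ge0$ and a vector $v\ge0$, put

$$D(X;\sigma,v)=\frac{\sigma}{X}+\sum_{i=1}^m\Big(1-\frac X{v_i}\Big)_+, \tag{4}$$

where a term with $v_i=0$ is zero. This function is continuous, non-increasing in $X$, and non-decreasing in $(\sigma,v)$. Let $\xi(\sigma,v)$ be the largest $X$ with $D\ge1$, or $0$ if there is none. It has the following properties.

(a) $\xi$ is non-decreasing and homogeneous of degree one in $(\sigma,v)$, and $\sigma\le\xi\le\max(\sigma,\|v\|)$. If $\xi>0$, then $D=1$ at $X=\xi$.

(b) For $\sigma>0$, $D$ is strictly decreasing in $X$, so $\xi$ is the only root of $D=1$ and is continuous. Also $\xi$ is strictly increasing in $\sigma\ge0$.

(c) $\xi$ is upper semicontinuous, since the inequality $D\ge1$ passes to any limit with $X>0$.

For $y=(y_1,\dots,y_m)\ge0$ define

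$$X_j(y)=\xi\big(s_j,(y_ip_{ij})_i\big),\qquad Z_j(y)=\xi\big(0,(y_ip_{ij})_i\big),\qquad T(y)=\sum_jX_j(y). \tag{5}$$

By (a) and (b),

$$Z_j(y)<X_j(y),\qquad X_j(\lambda y)<\lambda X_j(y)\quad(\lambda>1). \tag{6}$$

Finally let

$$S_i(y)=\sum_j\max\big(X_j(y),y_ip_{ij}\big),\qquad R_i(y)=\sum_j\max\big(Z_j(y),y_ip_{ij}\big). \tag{7}$$

Both maps are non-decreasing. The map $S$ is continuous, while $R$ is homogeneous and upper semicontinuous. We have $S_i(y)\ge T(y)$ and $S_i(y)\ge R_i(y)\ge y_i$.

Call $x$ *stationary* if $\partial F_i/\partial x_{ij}\le0$ for all $i,j$, with equality where $x_{ij}>0$. Every equilibrium is stationary. With $u_{ij}=x_{ij}/X_j<1$ and $a_i=\sum_jp_{ij}u_{ij}$, the conditions read

$$H(T)\,p_{ij}(1-u_{ij})/X_j\le1-Q(T)a_i,\qquad\text{with equality if }u_{ij}>0. \tag{8}$$

For each $i$ the left side is positive for some $j$. We may therefore put $y_i=H(T)/(1-Q(T)a_i)>0$, and (8) becomes $u_{ij}=(1-X_j/(y_ip_{ij}))_+$. Since $s_j/X_j+\sum_iu_{ij}=1$, it follows that $X_j=X_j(y)$. Hence $x=x(y)$, where

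$$x_{ij}(y)=X_j(y)\Big(1-\frac{X_j(y)}{y_ip_{ij}}\Big)_+. \tag{9}$$

Furthermore $y_ia_i=\sum_j(y_ip_{ij}-X_j)_+=S_i(y)-T$. The definition of $y_i$ thus takes the form

$$y=J(t)+Q(t)S(y),\qquad t=T(y). \tag{10}$$

Conversely, let $y\ge0$ solve (10). Then $y>0$, the array $x(y)$ has pools $X_j(y)$, and $y_i(1-Q(T)a_i)=H(T)$. So (8) holds. Thus (9) is a one-to-one correspondence between solutions of (10) and stationary arrays.

Call a pair of constants $(J,Q)$ *admissible* if they are non-negative and not both zero. For such a pair we also consider

$$y=J+QS(y). \tag{11}$$

Any solution $y\ge0$ is positive and satisfies $y\ge J+Qy$. Hence (11) is solvable only if

$$Q<1\quad\text{or}\quad(J,Q)=(0,1). \tag{12}$$

## §2. A Comparison Argument.

**Lemma.** *Let $(J,Q)$ and $(J',Q')$ be admissible, with $Q'\le Q$ and $Q'<1$. Let $y,y'>0$ satisfy*

$$y=J+QS(y),\qquad y'\le J'+Q'S(y'),\qquad Q'+\frac{J'}{T(y')}\le Q+\frac J{T(y)}. \tag{13}$$

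*Then $y'\le y$.*

Proof: Suppose that $\lambda=\max_ky'_k/y_k>1$, and let $i$ attain the maximum. Write $T=T(y)$ and $T'=T(y')$. By (6), $X_j(y')<\lambda X_j(y)$ for every $j$. Hence $T'<\lambda T$ and $S_i(y')\le\lambda S_i(y)$.

If $J'=0$, the last inequality is strict. For then $0<Q'<1$ and $S_i(y')\ge y'_i/Q'>y'_i$. So some term of $S_i(y')$ equals $X_j(y')$, which is less than $\lambda X_j(y)$.

We now have

$$J+QS_i(y)=y'_i/\lambda\le J'/\lambda+Q'S_i(y).$$

Since $Q'\le Q$ and $S_i(y)\ge T$, this remains true with $T$ in place of $S_i(y)$. Division by $T$ gives

$$Q+\frac JT\le Q'+\frac{J'}{\lambda T}\le Q'+\frac{J'}{T'}.$$

The first inequality is strict if $J'=0$, and the second is strict if $J'>0$. This contradicts (13). ∎

Let $H$ be regular, and let $y,y'$ solve (10), with totals $T\le T'$. By (12) and concavity, $Q(T')\le Q(T)<1$ and $H(T')/T'\le H(T)/T$. The lemma, applied to the two tangents, gives $y'\le y$, and so $T'=T$. We may then interchange $y$ and $y'$ to get $y=y'$. Thus a regular $H$ admits at most one stationary array.

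Although $F_i$ need not be concave in $x_i$, every stationary array is an equilibrium, whether or not $H$ is regular. To see this, let $x=x(y)$ be stationary and fix $i$. Bettor $i$ faces a one-bettor problem with public stakes $b_j=X_j-x_{ij}>0$; put $b_0=\sum b_j$. Replace $H$ by its tangent $J+Qt$ at $T$. This does not lower his objective anywhere, and it leaves the value and gradient at $x_i$ unchanged. It therefore suffices to show that $x_i$ maximizes the new objective. By (12) there are two cases.

If $Q<1$, the new objective at stakes $x'_i$ is at most $J+Qb_0-(1-Q)\sum_jx'_{ij}$. So it attains its maximum, necessarily at a stationary point. The tangent is regular, so by the uniqueness just proved, with $m=1$, that point can only be $x_i$.

If $(J,Q)=(0,1)$, the Schwarz inequality shows that the new objective at pools $X'$ is

$$b_0-\Big(\sum_jX'_j\Big)\sum_j\frac{p_{ij}b_j}{X'_j}\le b_0-\Big(\sum_j\sqrt{p_{ij}b_j}\Big)^2.$$

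Here $y_i=S_i(y)$, which forces $y_ip_{ij}\ge X_j$ for all $j$. Then (9) gives $X_j^2=y_ip_{ij}b_j$, so equality holds at $X'=X$.

We have proved the following.

**Theorem 1.** *Let $H$ be positive, concave and differentiable. The equilibria of (1) are exactly the stationary arrays, that is, the arrays (9) with $y$ a solution of (10). If $H$ is regular, there is at most one equilibrium, and in it each row is the only best reply to the others.*

## §3. The Affine Case $H(t)=J+Qt$.

Here (10) reduces to (11). Define

$$r=\max\{\rho:\ R(w)\ge\rho w\text{ for some }w\ge0,\ w\ne0\},\qquad Q^*=1/r. \tag{14}$$

Since $w_i\le R_i(w)\le n\|w\|$, we have $1\le r\le n$. The maximum is attained because we may take $\|w\|=1$ and $R$ is upper semicontinuous. We call $Q^*$ the *critical rate*. It depends on $(p_{ij})$ only.

We first show that for each $Q_1<Q^*$ there is a constant $C$ such that

$$0\le y\le J+QS(y),\quad J\ge0,\quad0\le Q\le Q_1\qquad\Longrightarrow\qquad\|y\|\le C(1+J). \tag{15}$$

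Otherwise there are such $y^k,J_k,Q_k$ with $N_k=\|y^k\|$ and $N_k/(1+J_k)\to\infty$. We may assume that $w^k=y^k/N_k$ tends to some $w\ne0$. By (a) and (c),

$$\limsup X_j(y^k)/N_k=\limsup\xi\big(s_j/N_k,(w^k_ip_{ij})_i\big)\le Z_j(w).$$

Hence $w\le Q_1R(w)$, contrary to $Q_1<1/r$.

Now let $Q<Q^*$. The sequence $y^0=0$, $y^{k+1}=J+QS(y^k)$ is non-decreasing, and so it is bounded by (15). Its limit solves (11).

Conversely, let $y$ solve (11) with $Q<1$. Then

$$QR_i(y)<y_i\qquad(i=1,\dots,m). \tag{16}$$

This is clear if $J>0$. If $J=0$, then $S_i(y)>y_i$, so $X_j(y)>y_ip_{ij}$ for some $j$, and (6) gives $R_i(y)<S_i(y)$.

Next, for any $y>0$, scale a vector $w$ attaining (14) so that $w\le y$ and $w_i=y_i$ for some $i$. For that $i$,

$$ry_i\le R_i(w)\le R_i(y).$$

Together with (16), this shows that $Q<Q^*$. It also shows that $r\le\max_iR_i(y)/y_i$ for every $y>0$. Applying (16) to solutions with $Q\uparrow Q^*$, we obtain

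$$r=\inf_{y>0}\max_iR_i(y)/y_i. \tag{17}$$

Thus any trial vector $y>0$ bounds $Q^*$ from both sides, by (14) and (17).

The pool becomes infinite at the critical rate. More precisely, if $y^k$ solves (11) for $(J_k,Q_k)$, then

$$(J_k,Q_k)\to(J,Q^*)\ne(0,1)\qquad\Longrightarrow\qquad T(y^k)\to\infty. \tag{18}$$

Indeed, (4) and (5) give $y_ip_{ij}\le X_j(y)^2/s_j$. If $T(y^k)$ were bounded along a subsequence, so would $y^k$ be. A limit point would solve (11) for $(J,Q^*)$. This is impossible by the preceding argument if $Q^*<1$, and by (12) if $Q^*=1$.

There remains $H(t)=t$. Equation (11) then says that $X_j(y)\le\mu_j:=\min_iy_ip_{ij}$ for every $j$. This requires all $p_{ij}>0$. Evaluating (4) at $\mu_j$, we find that it is equivalent to

$$m-1+\frac{s_j}{\mu_j}\le\mu_j\sum_k\frac1{y_kp_{kj}}\qquad(j=1,\dots,n).$$

Hence $z_i=1/y_i$ satisfies

$$z>0,\qquad(m-1)\frac{z_i}{p_{ij}}<\sum_k\frac{z_k}{p_{kj}}\quad\text{for all }i,j. \tag{19}$$

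Conversely, if $z$ satisfies (19), then $y_i=\lambda/z_i$ solves (11) for every sufficiently large $\lambda$. With Theorem 1, this establishes:

**Theorem 2.** *Let $H(t)=J+Qt$, with $(J,Q)$ admissible.*

*(i) If $(J,Q)\ne(0,1)$, there is exactly one equilibrium when $Q<Q^*$, and none when $Q\ge Q^*$. For fixed $J$ with $(J,Q^*)\neq(0,1)$, the total pool tends to infinity as $Q\uparrow Q^*$.*

*(ii) If $H(t)=t$, there is a continuum of equilibria when all $p_{ij}>0$ and the linear system (19) is solvable. Otherwise there is none.*

## §4. The General Case.

Let $H$ be regular. An equilibrium with total $T$ gives a solution of (11) for the tangent at $T$. By Theorem 2, $h\le Q(T)<Q^*$.

Conversely, suppose that $h<Q^*$. The set on which $Q(t)<Q^*$ is an interval $(t_0,\infty)$ with $t_0\ge0$. For $t$ in this interval, let $y(t)$ be the unique solution of (11) for $(J(t),Q(t))$, and put $\Theta(t)=T(y(t))$. The solutions of (10) correspond to the roots of $\Theta(t)=t$.

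By (15), $y(t)$ is locally bounded. As $t'\to t$, every limit point of $y(t')$ solves the equation that defines $y(t)$. So $y(t)$ and $\Theta(t)$ are continuous.

For large $t$, property (a), (15) and (3) give

$$\Theta(t)\le s_0+nC(1+J(t))<t.$$

Near $t_0$, on the other hand, $\Theta(t)>t$. If $t_0=0$, this follows from $\Theta\ge s_0$. If $t_0>0$, then $Q(t_0)=Q^*$, and $(J(t_0),Q^*)\ne(0,1)$ by regularity; so it follows from (18).

Hence $\Theta(t)=t$ has a root, and by Theorem 1 it has only one. Finally, (8) holds at $x=0$ exactly when $H(s_0)p_{ij}\le s_j$ for all $i,j$. We arrive at the main result.

**Theorem 3.** *Let $m,n\ge1$, let $s>0$, and let the rows of $(p_{ij})$ be arbitrary probability vectors. Let $H$ be positive, concave, differentiable and regular. Then the game (1) has an equilibrium if and only if*

$$\lim_{t\to\infty}H(t)/t<Q^*,$$

*where $Q^*$ is given by (14) or (17). The equilibrium is unique. Its total pool $T^*$ is the only root of $\Theta(t)=t$, and its stakes are given by (9) with $y=y(T^*)$. Some stake is positive if and only if $H(s_0)p_{ij}>s_j$ for some $i,j$. Every bettor who stakes anything has positive expected profit.*

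The last assertion holds because staking nothing yields zero and best replies are unique.

For $m=1$ we have $Z_j=0$, $Q^*=1$ and $X_j(y)=\max(s_j,\sqrt{yp_js_j})$. This is Thrall's formula (24), with his $\lambda_t$ equal to $\sqrt y$. Thus Theorems 2 and 3 contain the unconstrained part of his Theorem 3. For concave differentiable $H$ they also decide the case $h=1$, which his section 2 leaves undecided: when $p>0$, a maximum then exists only for $H(t)\equiv t$.

## §5. Bounds for the Critical Rate.

Let $m\ge2$. For $0<Q\le1$, let $\varphi_Q$ be the piecewise linear function on $[0,\infty)$ with nodes $0,2,3,4,\dots$ and values

$$\varphi_Q(0)=0,\qquad\varphi_Q(k)=\frac{Q(k-1)}{k-Q}=Q-\frac{Q(1-Q)}{k-Q}\quad(k\ge2). \tag{20}$$

It is non-decreasing and concave. This is evident on $[2,\infty)$. At $2$ it follows because the slope $Q(1-Q)/((2-Q)(3-Q))$ on $[2,3]$ is less than the slope $Q/(2(2-Q))$ on $[0,2]$.

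As $Q$ runs over $(0,1]$, the number $n\varphi_Q(m/n)$ increases strictly and continuously from $0$ to $\min(m/2,n)\ge1$. So there is a unique $Q_{m,n}\in(0,1]$ with

$$n\,\varphi_{Q_{m,n}}(m/n)=1. \tag{21}$$

By concavity $Q_{m,n}\ge4/(m+2)$, with equality for $m\le2n$. If $m\ge2n$ and $n$ divides $m$, then $Q_{m,n}=m/(n(m-n+1))$.

**Theorem 4.** *Let $m\ge2$.*

*(i) For all probabilities, $Q^*\ge Q_{m,n}\ge4/(m+2)$. In particular, $Q^*=1$ when $m=2$.*

*(ii) If $m\ne2n-1$, some probabilities give $Q^*=Q_{m,n}$, and strictly positive ones come arbitrarily close.*

*(iii) If $(m-1)p_{ij}\ge(m-2)p_{kj}$ for all $i,k,j$, then $Q^*=1$. For $n=m\ge3$, the ratio $(m-2)/(m-1)$ in this condition cannot be lowered.*

Proof: Let $w$ attain (14), and write $v_{ij}=w_ip_{ij}$ and $Z_j=Z_j(w)$. When $Z_j>0$, let $B_j=\{i:v_{ij}>Z_j\}$ and $k_j=|B_j|$. The equation $D=1$ gives

$$k_j\ge2,\qquad\sum_{i\in B_j}Z_j/v_{ij}=k_j-1. \tag{22}$$

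When $Z_j=0$, let $B_j$ be empty.

(i) We may assume that $r>1$. Then some $Z_j$ is positive, and we scale $w$ so that $\sum Z_j=1$. The inequality $R(w)\ge rw$ says that

$$(r-1)\sum_jv_{ij}\le\sum_j(Z_j-v_{ij})_+\qquad\text{for every }i.$$

Put $\ell_{ij}=Z_j+(r-1)v_{ij}$ for $i\in B_j$, and $\ell_{ij}=0$ otherwise. Then

$$\sum_j\ell_{ij}\le\sum_{j:\,i\in B_j}Z_j+\sum_{j:\,i\notin B_j}(Z_j-v_{ij})_+\le1.$$

Hence the column sums $L_j=\sum_i\ell_{ij}$ satisfy $L_j\le|B_j|$ and $\sum L_j\le m$.

Write $\varphi=\varphi_{Q^*}$. If $Z_j>0$, then (22) and the Schwarz inequality give $\sum_{i\in B_j}v_{ij}\ge k_j^2Z_j/(k_j-1)$. Therefore

$$L_j\ge k_jZ_j\,\frac{rk_j-1}{k_j-1}=\frac{k_jZ_j}{\varphi(k_j)}.$$

Since $L_j\le k_j$, concavity yields $Z_j\le(L_j/k_j)\varphi(k_j)\le\varphi(L_j)$. The bound $Z_j\le\varphi(L_j)$ is trivial if $Z_j=0$. Summing, we get

$$1\le\sum_j\varphi(L_j)\le n\varphi(m/n).$$

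By (21), $Q^*\ge Q_{m,n}$.

(ii) Write $Q=Q_{m,n}$. It suffices to exhibit probabilities and a vector $w>0$ with $R(w)=w/Q$.

Suppose first that $m\ge2n$. Divide the bettors into $n$ groups of sizes $k_j\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$, and let group $j$ be certain of outcome $j$. For $i$ in group $j$ put $w_i=Qk_j/(k_j-Q)$. Then $Z_j=\varphi_Q(k_j)$, and $\sum Z_j=1$ by (21). Hence

$$R_i(w)=1-Z_j+w_i=\frac{k_j}{k_j-Q}=\frac{w_i}Q.$$

Suppose next that $m\le2n-2$. Divide the bettors into pairs, with one triple if $m$ is odd. Each pair is certain of an outcome of its own. The triple has three outcomes of its own, and each of its members gives probability $\frac12$ to a different two of them. This uses $m/2$ or $(m+3)/2$ outcomes, hence at most $n$.

Put $w_i=4/m$ for all $i$. Then $Z_j=2/m$ on the outcome of a pair, $Z_j=1/m$ on an outcome of the triple, and $Z_j=0$ elsewhere. So $\sum Z_j=1$, and $R_i(w)=1+2/m=w_i/Q$.

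In either case, replacing $p_{ij}$ by $(1-\varepsilon)p_{ij}+\varepsilon/n$ gives positive probabilities. By (a), their critical rate is at most $Q/(1-\varepsilon)$.

(iii) Choose $i$ with $w_i$ largest. If $Z_j>v_{ij}$ for some $j$, then $k_j\le m-1$, and (22) gives

$$Z_j\le\Big(1-\frac1{k_j}\Big)\max_kv_{kj}\le\frac{m-2}{m-1}\,w_i\max_kp_{kj}\le v_{ij},$$

a contradiction. Hence $R_i(w)=w_i$ and $r=1$.

For the last assertion take $n=m$, $p_{ii}=\alpha$, and $p_{ij}=\beta$ for $j\ne i$, where $\alpha<\beta(m-2)/(m-1)$. At $w=(1,\dots,1)$, every $Z_j$ equals $\beta(m-2)/(m-1)$. By (14) and (17),

$$r=1+\frac{m-2}{m-1}\beta-\alpha>1. \tag{23}$$

This completes the proof. ∎

For $m=2n-1$ the bound (i) holds, but the least value of $Q^*$ is not determined here.

## §6. An Iteration.

Let $H(t)=J+Qt$ with $(J,Q)$ admissible and $Q<1$. Given pools $X>0$, let $Y_i(X)$ be the solution $\eta$ of

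$$\eta=J+Q\sum_j\max(X_j,\eta p_{ij}).$$

It is unique because the right side has slope at most $Q$ in $\eta$. Explicitly,

$$Y_i(X)=\max_{E\subseteq\{1,\dots,n\}}\frac{J+Q\sum_{j\notin E}X_j}{1-Q\sum_{j\in E}p_{ij}}. \tag{24}$$

The maximum is attained at $E=\{j:\eta p_{ij}>X_j\}$, so only the $n+1$ sets obtained by ordering the ratios $p_{ij}/X_j$ need be tried. The map $Y$ is continuous and non-decreasing, and $Y(\lambda X)\ge\lambda Y(X)$ for $0<\lambda\le1$.

Similarly, $X_j(y)$ is the largest of $s_j$ and the numbers

$$\frac{k-1+\sqrt{(k-1)^2+4s_jc_k}}{2c_k},$$

where $c_k$ is the sum of the reciprocals of the $k$ largest positive numbers among the $y_ip_{ij}$. Thus each step of the iteration

$$X^{(0)}=s,\qquad X^{(\nu+1)}=X\big(Y(X^{(\nu)})\big) \tag{25}$$

requires only sorting, arithmetic and square roots.

The sequence (25) is non-decreasing. If it is bounded, the image under $Y$ of its limit solves (11). So it is unbounded when $Q\ge Q^*$.

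Let $Q<Q^*$, and let $y^*$ and $X^*$ belong to the equilibrium. Then $Y(X^*)=y^*$, and so $X^{(\nu)}\le X^*$ for all $\nu$. Put

$$\sigma=\min_j\frac{s_j}{X_j^*},\qquad\theta=\frac{m-1+\sigma}{m-1+2\sigma}<1. \tag{26}$$

We claim that $X_j(\lambda y^*)\ge\lambda^\theta X_j^*$ for $0<\lambda\le1$. This is trivial if $X_j^*=s_j$. Otherwise $k\ge1$ bettors stake on $j$. Put $\sigma_j=s_j/X_j^*$. The sum of $X_j^*/(y_i^*p_{ij})$ over these bettors is $k-1+\sigma_j$. Hence

$$D\big(\lambda^\theta X_j^*;\,s_j,(\lambda y_i^*p_{ij})_i\big)\ge\sigma_j\lambda^{-\theta}+k-(k-1+\sigma_j)\lambda^{\theta-1}.$$

Let $\omega=\sigma_j/(k-1+\sigma_j)$. By (26), $\theta\omega\ge1-\theta$. The weighted inequality of the means gives

$$\sigma_j\lambda^{-\theta}+k-1\ge(k-1+\sigma_j)\lambda^{-\theta\omega}\ge(k-1+\sigma_j)\lambda^{\theta-1}.$$

So $D\ge1$, which proves the claim.

It follows that $X^{(\nu)}\ge\lambda X^*$ implies $X^{(\nu+1)}\ge\lambda^\theta X^*$. Since $X^{(0)}\ge\sigma X^*$, we obtain:

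**Theorem 5.** *Let $H(t)=J+Qt$ with $(J,Q)$ admissible and $Q<1$. If $Q\ge Q^*$, the sequence (25) is unbounded. If $Q<Q^*$, then*

$$\sigma^{\theta^\nu}X^*\le X^{(\nu)}\le X^*\qquad(\nu=0,1,2,\dots).$$

For general regular $H$ with $h<Q^*$, section 4 shows that $\Theta(t)>t$ on $(t_0,T^*)$ and $\Theta(t)<t$ on $(T^*,\infty)$. So $T^*$ may be located by bisection, with (25) applied to the tangents.

## §7. Applications.

Let $H$ be regular, and suppose now that bettor $i$ may stake at most $W_i$ in all, where $0<W_i<\infty$. His gain on outcome $j$ is

$$g_{ij}=H(T)x_{ij}/X_j-\sum_kx_{ik}.$$

He maximizes $V_i=\sum_jp_{ij}U_i(g_{ij})$, where terms with $p_{ij}=0$ are omitted. We assume that $U_i$ is concave, with a continuous positive derivative on $[-W_i,\infty)$. We also allow this to hold only on $(-W_i,\infty)$, provided that $U_i$ tends to $-\infty$ at $-W_i$. The Kelly utility $\log(W_i+g)$ is thus included.

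Fix the other bettors' stakes, drop the index $i$, and write $x_0=\sum_jx_j$. The function $V$ is continuous as a map into $[-\infty,\infty)$ and finite at $0$. So it has a maximum, at which it is finite and the Kuhn–Tucker conditions hold.

Let $\bar x$ be any Kuhn–Tucker point with $V(\bar x)$ finite, and let $\mu\ge0$ be the multiplier of the budget. Put

$$\kappa=\sum_jp_jU'(g_j(\bar x)),\qquad\tilde p_j=p_jU'(g_j(\bar x))/\kappa,\qquad c=1+\mu/\kappa.$$

Let $\tilde F$ be his profit (1), formed with $\tilde p$ and $H/c$. Then $\kappa c\tilde F=\kappa\sum\tilde p_jg_j-\mu x_0$. So $\bar x$ is stationary for $\tilde F$, and by Theorem 1 it maximizes $\tilde F$. Concavity of $U$ now gives, for every feasible $x$,

$$V(x)-V(\bar x)\le\kappa c\big(\tilde F(x)-\tilde F(\bar x)\big)+\mu(x_0-\bar x_0)\le0. \tag{27}$$

If equality holds, then $x$ also maximizes $\tilde F$, and $\mu(x_0-\bar x_0)=0$. There are two cases.

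- If $\mu=0$, then $H/c=H$ is regular, and $x=\bar x$ by Theorem 1.
- If $\mu>0$, then $x_0=\bar x_0$. Both points have the form (9) with $m=1$, and those stakes are non-decreasing in the scalar $y$. So again $x=\bar x$.

Thus the best reply is unique. Its graph is closed and its range is bounded, so it is continuous in the other stakes. Brouwer's theorem then gives an equilibrium.

Suppose next that every $U_i$ is linear. At an equilibrium, (8) holds with the $1$ on its right side replaced by a number $c_i\ge1$, and $c_i=1$ unless budget $i$ is exhausted. The calculation of section 1, with $y_i=H(T)/(c_i-Q(T)a_i)$, gives $X_j=X_j(y)$ and

$$y_i\le c_iy_i=J(T)+Q(T)S_i(y).$$

If $h<Q^*$ and $T\ge T^*$, the lemma gives $y\le y(T^*)$. Hence $T\le T^*$ whenever $h<Q^*$. If no budget is exhausted, then $x$ is an equilibrium of the game without budgets, by Theorem 1. These facts yield the following theorem.

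**Theorem 6.** *Let $H$ be positive, concave, differentiable and regular, and let budgets and utilities be as above.*

*(i) Against any stakes of the others, each bettor has exactly one Kuhn–Tucker point of finite utility, and it is his best reply. An equilibrium exists.*

*(ii) Suppose that all utilities are linear. If $h<Q^*$, every equilibrium has $T\le T^*$, whatever the budgets, and the equilibrium is unique when every $W_i>T^*-s_0$. If $h\ge Q^*$, then in every equilibrium some bettor stakes his whole budget, however large the budgets are.*

Uniqueness of equilibrium is not asserted for binding budgets or for non-linear utilities.

## §8. Examples.

**A missing equilibrium.** Take $m=n=3$, $s=(1,1,1)$ and $H(t)=Qt$, with $p_{ii}=.1$ and $p_{ij}=.45$ for $j\ne i$. By (23), $Q^*=8/9$. Nobody bets if $Q\le20/27$. For $20/27<Q<8/9$, equation (11) is solved with all pools equal to

$$X=\frac{9Q}{40-45Q},$$

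and each bettor stakes $(X-1)/2$ on each of his two favorites. This stake is $.4$ at $Q=.8$ and $9.4$ at $Q=.88$. At $Q=.9$, the rate in Thrall's numerical example, there is no equilibrium. Yet any two of these bettors, playing without the third, have a unique equilibrium for every $Q<1$.

**Differentiability is needed for uniqueness.** Take $n=1$, $m=2$, $s=\frac15$ and $H(t)=\frac54\min(t,1)$. Each profit is concave in the bettor's own stake $x_i$. At $T=1$ its left derivative is $\frac14$ and its right derivative is $\frac14-\frac54x_i$. So every pair with $x_1+x_2=\frac45$ and $x_1,x_2\ge\frac15$ is an equilibrium.

**Concavity is needed, even for $m=n=1$.** Let $H$ be positive, continuous and non-decreasing, with $H(t)/t\to0$, but not concave. For sufficiently small $s$, the strictly increasing function $\psi(t)=H(t)(1-s/t)$ is not concave on $[s,\infty)$. With payout $H/c$, the bettor chooses the pool $t\ge s$ so as to maximize $\psi(t)-ct$.

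Suppose that the maximizer were unique for every $c>0$. It would then be continuous in $c$, and it would tend to $s$ as $c\to\infty$ and to $\infty$ as $c\to0$. So $\psi$ would have a supporting line from above at every $t>s$, and would be concave. This contradiction shows that some positive multiple of $H$ has two optimal stakes.
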